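# A polylogarithmic time method for continuous linear programming with analytic data and regular singular points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous linear programs with bounded controls, finite-dimensional linear dynamics, time-varying analytic coefficients and an analytic Fredholm kernel. We assume that the differential equations obtained by holding constraints active have only regular singular points. For each fixed system of this kind, we compute an $\epsilon$-feasible, $\epsilon$-optimal control in $(\log 1/\epsilon)^{C}$ bit operations, where $C$ depends on the system. The control is exactly feasible if a margin of strict feasibility is known. Nothing is assumed about the switching structure of optimal controls. The assumption on singular points cannot be dropped: for one fixed system with an irregular singular point, approximate feasibility is NP-hard.

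## 1 Introduction

A constraint that must hold at every instant turns a linear control problem into a linear program with infinitely many variables and constraints. For finite linear programs, the work of an interior point method is polynomial in the number of digits required. We ask when the same can be achieved for continuous linear programming (CLP), which goes back to Bellman [3].

Faybusovich and Moore [7] extend interior point methods to Hilbert space problems with finitely many constraints. Todd [17] identifies methods that have a semi-infinite limit, and Tunçel and Todd [18] bound iteration counts for certain smooth subclasses. Lim and Moore [10] extend Ye's potential reduction method [20] to semi-infinite programs on a Hilbert space, with CLP as their example. Their convergence theorem assumes that the discretized iterations converge uniformly in the mesh, and they point out that the polynomial bound is lost.

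More is known for special programs with constant matrices. Pullan [13] proves that separated programs have piecewise analytic solutions. Weiss [19] and Shindin and Weiss [16] give finite simplex methods when the right hand sides and costs are linear in time. Fleischer and Sethuraman [8] give approximation schemes polynomial in $1/\epsilon$. For time-varying polynomial data, Bampou and Kuhn [2] and Ahmadi and El Khadir [1] prove that polynomial approximations converge. Adaptive $hp$ methods [5] are used in practice, but optimal controls may switch infinitely often. The rates in [4] for such controls require hypotheses on the switching times. For general time-varying problems we know of no earlier bound better than a power of $1/\epsilon$.

In this paper we prove a bound polynomial in $\log(1/\epsilon)$ for analytic data and bounded controls, under a condition on singular points (Theorem 4.1 and Corollary 4.1). The condition holds for every analytic instance of the example in [10], once the second derivative there is bounded. Without the condition, the bound fails unless P = NP (Theorem 5.1). The exponent depends on the system and may be very large, so we make no practical claim.

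The method follows a family of relaxed feasible sets and solves finite linear programs on a changing mesh. It rests on a Harnack inequality for slacks, which holds outside polylogarithmically many intervals. The proof borrows bases of maximal volume [9] and the construction of states by cutting trajectories [15]. Its central estimate is in the spirit of the div-curl lemma [12].

## 2 Continuous LP and the Harnack ratio

For $u\in L_2^k[0,1]$ let

$$(Gu)(t)=D(t)u(t)+E(t)\int_0^tF(\tau)u(\tau)\,d\tau,\qquad (Ku)(t)=\int_0^1K(t,\tau)u(\tau)\,d\tau ,$$

both with values in $\mathbf R^m$. Our problem is

$$(P)\quad\begin{cases}\int_0^1\langle c(t),u(t)\rangle\,dt\to\min\\ b(t)+(Gu)(t)+(Ku)(t)\ge0\quad\text{for almost all }t\in[0,1].\end{cases}$$

By variation of constants, this includes systems $\dot x=A(t)x+B(t)u$ with pure state, mixed, terminal and integral constraints. A control is *$\epsilon$-feasible* if it violates no constraint by more than $\epsilon$.

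**Assumption 2.1** *The real functions $D,E,F,b,c,K$ extend holomorphically in each variable to a fixed complex neighbourhood of $[0,1]$, with a fixed bound. Their values at rational points can be computed to any given number of bits in polynomial time.*

**Assumption 2.2** *The first $2k$ rows of $Gu$ are $u$ and $-u$, and the first $2k$ rows of $K$ vanish.*

The last assumption needs some algebra. Let $\mathcal D$ be the ring of differential operators $a=\sum_{l\le e}a_l(t)\partial^l$, $\partial=d/dt$, with real coefficients meromorphic near $[0,1]$. It is a Euclidean domain and has a skew field of fractions $\mathcal F$. A nonzero operator of order $e$ is *Fuchsian* if the poles of $a_l/a_e$ in $[0,1]$ have order at most $e-l$. Equivalently, its singular points in $[0,1]$ are regular.

Regular singular differential modules are closed under submodules, quotients, extensions and duals [14]. Hence products, factors and adjoints of Fuchsian operators are Fuchsian. If $p$ is Fuchsian and $a\in\mathcal D$, the annihilator of $a$ in $\mathcal D/\mathcal Dp$ has a Fuchsian generator. This is the left Ore condition, and adjoints give the right one. The fractions with a Fuchsian denominator therefore form a ring $\mathcal F_0$, in which any finite set has common Fuchsian denominators on the left and on the right.

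Regard $G=D+E\partial^{-1}F$ as a matrix over $\mathcal F$. A *basis* is a set $\beta$ of $k$ rows for which $G_\beta$ is invertible. Its *tableau* is $\Gamma^\beta=GG_\beta^{-1}$.

**Assumption 2.3** *All entries of all tableaux belong to $\mathcal F_0$.*

In words, the differential equations that determine the other slacks from the slacks in $\beta$ have only regular singular points. The condition does not involve $b$, $c$ or $K$.

Throughout, unsubscripted $C$ and $c$ used as constants are positive, may change from line to line, and depend only on $D,E,F$ and the bounds in Assumption 2.1. For an interval $W$ with midpoint $t$, put $|a|_W=|a_e(t)|\,|W|^{-e}$. This size is multiplicative and extends to fractions.

**Lemma 2.1** *There are a finite set $Z\subset[0,1]$ containing $0,1$, and monic Fuchsian operators $p,q$, with the following properties.*

*(a) The nonzero entries of $N^\beta=p\Gamma^\beta$ and $M^\beta=\Gamma^\beta q$ are Fuchsian operators.*

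*(b) For $j\notin\beta$, define the primal relation $\gamma v=pv_j-\sum_{i\in\beta}N^\beta_{ji}v_i$. Then $\gamma(Gu)=0$ off $Z$ for smooth $u$.*

*(c) Let $U^\beta$ be the first $k$ rows of $M^\beta$. Then $G(U^\beta g)=M^\beta g$ for smooth $g$ with compact support off $Z$.*

*(d) For each interval $W$ disjoint from $Z$ and each positive $w\in\mathbf R^m$, some basis satisfies $|\Gamma^\beta_{ji}|_Ww_i\le w_j$ for all $i\in\beta$ and all $j$.*

**Proof:** The entries of $G_\beta^{-1}$ occur in $\Gamma^\beta$, and $\partial$ is Fuchsian. Let $p$ be the least common left denominator of all the $\Gamma^\beta$ and $(E-\Gamma^\beta E_\beta)\partial^{-1}$. Let $q$ be the least common right denominator of all the $\Gamma^\beta$ and $\partial^{-1}FG_\beta^{-1}$. Both are Fuchsian.

If $j\notin\beta$ and $\Gamma^\beta_{ji}\ne0$, exchanging $i$ for $j$ gives a tableau containing $(\Gamma^\beta_{ji})^{-1}$. Thus the nonzero entries of $N^\beta$ and $M^\beta$ are units of $\mathcal F_0$. They are therefore factors of Fuchsian operators, which proves (a).

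For (b), the choice of $p$ gives $\gamma E=a\partial$ with $a$ a row over $\mathcal D$. Since $\gamma G=0$ over $\mathcal F$, we get $\gamma D=-aF$. So $\gamma(Du+Ex)=a(\dot x-Fu)=0$ when $x=\int_0^tFu$. For (c), the choice of $q$ gives $FU^\beta=\partial V$ with $V$ over $\mathcal D$, and hence $\int_0^tFU^\beta g=Vg$.

Order and leading coefficient define a homomorphism from $\mathcal F\setminus\{0\}$ to an abelian group. They are therefore defined for the Dieudonné determinant [6]. Put into $Z$ the zeros and poles of the leading coefficients of the $\det G_\beta$, and of all nonzero coefficients of the operators above. Choose $\beta$ to maximize $|\det G_\beta|_W/\prod_{i\in\beta}w_i$. An exchange multiplies this quantity by $|\Gamma^\beta_{ji}|_Ww_i/w_j$, which proves (d). ∎

We may take $\epsilon=2^{-L}$ with $L$ a large integer. Put

$$h=\epsilon^2,\qquad n=L^2,\qquad \rho(t)=\operatorname{dist}(t,Z).$$

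For $\epsilon\le\mu\le1$ define the relaxed slack and feasible set

$$s(u)=b+\mu\mathbf 1+Gu+Ku,\qquad X_\mu=\{u: s(u)\ge0\}.$$

Controls and slacks in $X_\mu$ are bounded by $C$. Until Theorem 4.1, the analysis supposes that (P) has a feasible control $u^*$, so that $s(u^*)\ge\mu\mathbf 1$.

Write $\bar f_I$ for the mean over $I$ of a function or measure $f$. Define

$$S_i(I)=\sup_{u\in X_\mu}\overline{s_i(u)}_I,\qquad T_i(I)=\sup_{u\in X_\mu}\operatorname*{ess\,inf}_I s_i(u),\qquad H_\mu(I)=\max_i\frac{S_i(I)}{T_i(I)} .$$

We call $H_\mu(I)$ the *Harnack ratio*. It is small when any slack that can be made large on average over $I$ can also be made large throughout $I$.

**Lemma 2.2** *(a) If $\mathcal A$ is a symmetric Markov averaging operator of range at most $Ch$, then $s(\mathcal Au)=\mathcal As(u)+O(h)$ uniformly for $|u|\le C$.*

*(b) We have $H_1\le C$ and $H_{\mu/2}\le2H_\mu$. If $|I|\le3h$, then $H_\mu(I)\le2$.*

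**Proof:** For Lipschitz $f$, symmetry gives $\int_0^tf(\mathcal Au-u)=O(h)$. Both $D$ and $s(u)-Du$ are Lipschitz, so (a) follows.

The control $u^*$ shows that $H_1\le C$. If $u\in X_\mu$, the slack of $(u+u^*)/2$ at level $\mu/2$ is at least half the slack of $u$ at level $\mu$. Also $S_i$ decreases with $\mu$. This gives the second claim. For the third, average $(u+u^*)/2$ over $I$ and use (a). ∎

## 3 Algorithm

We now describe the meshes and the finite linear programs. Dyadic intervals are closed, and $3J$ denotes the concentric triple of $J$, intersected with $[0,1]$. There are two parameters: $\Theta=L^{a_1}$, and the largest power of two $\kappa\le L^{-a_2}$. The constant $a_1$ is chosen sufficiently large, and then $a_2$.

**Meshes.** Let $\mathcal M$ be a family of dyadic intervals longer than $h$. Starting from $[0,1]$, bisect $J$ whenever $3J$ contains a member of $\mathcal M$ no longer than $J$. The resulting partition $\mathcal T(\mathcal M)$ has at most $1+6L|\mathcal M|$ cells. They have length at least $h$, and none belongs to $\mathcal M$. Adjacent cells differ in length by a factor of at most two, since $3J'\subset3J$ when $J'$ is adjacent to $J$ and half as long.

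The coefficients in Lemma 2.1 come from Euclid's algorithm, so they are rational expressions in the entries of $D,E,F$ and their derivatives. Each interior point of $Z$ is thus a simple zero of a fixed analytic function that we can evaluate. Bisection in a fixed isolating interval locates it within $h$ in time $L^C$.

Let $\mathcal M_0$ consist of the dyadic $J$ longer than $h$ that lie within $2|J|$ of a computed point of $Z$. It has at most $CL$ members. Every other dyadic $J$ longer than $h$ has $\rho\ge|J|/2$ on $3J$.

**Linear programs.** Given a mesh $\mathcal T$, divide each cell into $\kappa^{-2}$ equal *pieces*. On each piece, rescaled to $[0,1]$, let $u$ be a polynomial of degree at most $n$ with coefficients bounded by $2^n$. Approximate the data within $2^{-3n}$ by rational polynomials of degree $O(n)$, and subtract $h$ from the resulting slack. This gives a piecewise polynomial $\hat s$ of degree $n_1\le Cn$, affine in the coefficients of $u$, with

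$$s(u)-2h\mathbf 1\le\hat s\le s(u).$$

On each piece take $4n_1^2\kappa^{-2}+1$ equally spaced points, and require

$$\hat s_i(t)\le\kappa^{-2}\hat s_i(t')\quad\text{for all }i\text{ and all grid points }t,t'\text{ of that piece}.\tag{1}$$

These conditions define a rational polytope $R(\mathcal T,\mu)$. They force $\hat s_i\ge0$ on the grid. Markov's inequality then shows that $\hat s_i$ is everywhere at least half its grid minimum on the piece. Hence

$$R(\mathcal T,\mu)\subset X_\mu.\tag{2}$$

A *test interval* is a dyadic $J'\notin\mathcal M_0$, longer than $h$, such that $|J'|\ge\kappa|J|$ for every cell $J$ meeting $3J'$. There are at most $2|\mathcal T|/\kappa$ of them. For each, let $\hat S_i$ be the maximum over $R(\mathcal T,\mu)$ of the mean of $\hat s_i$ on $3J'$. Let $\hat T_i$ be the maximum of its grid minimum over the pieces in $3J'$. Both are values of finite linear programs, which Ye's method [20] solves in polynomial time.

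**Algorithm (P):**
```
μ = 1;  T = T(M_0);
repeat
    if |T| > Θ or R(T,μ) is empty, return "infeasible";
    if μ = ε, return a point of R(T,μ);
    compute Ŝ_i and T̂_i for every test interval and every i;
    M = M_0 ∪ {test intervals with Ŝ_i > Θ·T̂_i for some i};
    T = T(M);  μ = μ/2
```

The mesh is rebuilt at every pass, so it can become coarser as well as finer.

## 4 Convergence results

We write $x\lesssim y$ for $x\le L^Cy$. A quantity bounded by $\epsilon^{-C}2^{-n}$ is called *negligible*. Let $d\ge1$ bound the orders of the operators in Lemma 2.1. For a row of operators $\gamma$, put $[\gamma,w]_W=\sum_i|\gamma_i|_Ww_i$. We use the scaled norms

$$\|f\|_{l,W}=\max_{j\le l}\sup_W|W|^j|f^{(j)}|,\qquad \|f\|_{-l,W}=\sup\Big\{\frac1{|W|}\Big|\int f\theta\Big|:\ \theta\in C_c^\infty(W),\ \|\theta\|_{l,W}\le1\Big\}.$$

A function is *$r$-smooth* if $|f^{(l)}|\le\epsilon^{-C}(L^C/r)^l(l!)^2$ for all $l$. All cutoffs are chosen in the Gevrey class of order two. Fix an even cutoff $0\le\zeta\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Let $\varphi_r$ be $\zeta(\cdot/r)$ normalized to have integral one.

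We use three standard facts.

**(F1)** On the complex disc of radius $c\rho(t)$ about $t$, each of our Fuchsian operators satisfies $|a_l|\le C|a_e(t)|\rho(t)^{l-e}$. Let $a^0=a_e(t_0)\partial^e$ be its leading term frozen at $t_0$, and let $W\subset[t_0-\ell,t_0+\ell]$ with $\ell\le c\rho(t_0)$. In time units of $|W|$, the coefficients of $a-a^0$ and their derivatives of fixed order are at most $C|a|_W\,\ell/\rho(t_0)$. This is where regular singularities are needed.

**(F2)** Let $\omega\in C_c^\infty(W)$ be a cutoff equal to one except within $c|W|/n^2$ of the ends. For polynomials $\pi$ of degree at most $n$ and fixed $l$, Markov's inequality gives

$$\|\pi\|_{l,W}^2\lesssim|W|^{-1}\int\omega\pi^2,\qquad\text{and hence}\qquad\|\pi\|_{l,W}\lesssim\|\pi\|_{-l,W}.$$

**(F3)** Let $p$ be monic, with coefficients holomorphic and bounded on a fixed neighbourhood of an interval $W$ of length about one. For fixed $j,l$,

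$$\|y\|_{l,W}\le C(\|py\|_{l,W}+\|y\|_{-j,W}).$$

If $|y|\le\epsilon^{-C}$ and $py$ is $r$-smooth, with $\epsilon^C\le r\le1$, then $y$ is $r$-smooth. The first claim follows from variation of constants, and the second by differentiating the equation repeatedly.

Our first lemma approximates a function that is weakly small, and nearly satisfies the primal relations, by exact local variations. Let $J^+$ be the interval concentric with $J$ of length $\frac54|J|$.

**Lemma 4.1** *Let an interval be partitioned into cells $J$ on which $|J|\le c\rho$, with adjacent lengths within a factor of two. Let $v$ be smooth, $\mathbf R^m$-valued and zero on the three cells at each end. Suppose that there are positive vectors $w(J)$ such that, for all $J$, $i$ and primal relations $\gamma$,*

$$\|v_i\|_{-1,J^+}\le\eta\, w_i(J),\qquad\|\gamma v\|_{d,J^+}\le\eta\,[\gamma,w(J)]_J,\qquad\|v_i\|_{2d,J^+}\le\Xi\, w_i(J).\tag{3}$$

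*Let $w^*(J)$ be the sum of $w$ over the cells at most two steps from $J$. Then*

$$v=\sigma+\sum_JM^{\beta_J}g_J,$$

*where $\beta_J$ is a basis, $g_J\in C_c^\infty(J^+)$ is orthogonal to all polynomials of degree at most $n$, and*

$$|\sigma_j|\lesssim\eta\, w_j^*(J)\ \text{ on }J,\qquad |M^{\beta_J}_{ji}|_J\,\|g_{J,i}\|_{d,J^+}\lesssim\Xi\, w_j^*(J).\tag{4}$$

*Suppose also that the lengths, the weights, $\Xi$ and a number $\nu\le1$ lie in $[\epsilon^C,\epsilon^{-C}]$. If every $\gamma v$ is $\nu|J|$-smooth on each $J$, then so is $\sigma$.*

**Proof:** We first describe an operation on one cell $J$, with a weight $w\ge w(J)$. Choose $\beta$ by Lemma 2.1(d). Rescale time by $|J|$, divide component $j$ by $w_j$, and normalize $p,q$ to remain monic. By (F1), the operators $p,q,N^\beta,M^\beta$ now have bounded holomorphic coefficients near $J^+$, whatever the weight.

Choose cutoffs $\theta,\theta_1\in C_c^\infty(J^+)$ with $\theta=1$ near $J$ and $\theta_1=1$ near the support of $\theta$. For $i\in\beta$, solve $qy_i=\theta v_i$ with $y_i=0$ to the left of that support. Put

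$$g_i=\theta_1y_i-\omega\pi_i,$$

where $\omega$ is as in (F2) for $J^+$, and the polynomial $\pi_i$ of degree at most $n$ makes the required moments vanish.

Fix $j$. To the right of the support of $\theta$, the function $y_i$ solves the homogeneous equation and is obtained by pairing $v_i$ with a smooth test function. Its norms of fixed order there are at most $C\|v_i\|_{-j,J^+}$. Duality also gives

$$\Big|\int\theta_1y_if\Big|\le C\|v_i\|_{-j,J^+}\|f\|_{j,J^+}$$

for smooth $f$. Taking $f=\pi_i$ and using (F2), we find $\|\omega\pi_i\|_{l,J^+}\lesssim\|v_i\|_{-j,J^+}$ for each fixed $l$.

Replace $v$ by $v^{\rm new}=v-M^\beta g$. Every $\gamma v$ is unchanged, and

$$\|v^{\rm new}\|_{-j-d,J^+}\lesssim\|v\|_{-j,J^+},\qquad\|g\|_{l,J^+}\lesssim\|v\|_{l,J^+}.\tag{5}$$

The basic components become

$$v^{\rm new}_i=(1-\theta)v_i-(q\theta_1-\theta_1q)y_i+q(\omega\pi_i),\qquad i\in\beta.\tag{6}$$

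Apply (F3) to the relations of $\beta$ to bound the other components. For $W=J$ or $J^+$ this gives

$$\|v^{\rm new}\|_{l,W}\lesssim\|(1-\theta)v\|_{l+d,W}+\|v\|_{-j,J^+}+\max_\gamma\|\gamma v\|_{l,W},\tag{7}$$

the maximum being over the normalized relations of $\beta$.

Number the cells consecutively. The intervals $J^+$ of the same parity are disjoint. First operate on the odd cells, with weights $w(J)$. By (7) with $W=J$, $l=d$, $j=1$, the result has normalized $C^d$ norm $\lesssim\eta$ on each odd cell.

Then operate on the even cells, using the sum of the weights of the cell and its two neighbours. Within $J^+$, the function $1-\theta$ is supported in odd cells. So (7) with $W=J^+$, $l=0$, $j=d+1$ proves the first bound in (4). The second follows by applying (5) twice.

Finally, the last two terms of (6) are $|J|$-smooth. By (F3), the first pass makes the result $\nu|J|$-smooth on the odd cells. The second pass then makes it so everywhere. ∎

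The next lemma is the main step. If finitely many quantities take nearly the same values at two times, the trajectory between them can be repeated periodically. We show that slack and multiplier cannot then both be large on average.

**Lemma 4.2** *There is an integer $\Pi\le L^C$ with the following property. Let $s$ be the slack of a smooth control in $X_\mu$, with $s\ge\frac\mu4\mathbf 1$ and $|\dot s|\le Ch^{-3}$. Let $\lambda\ge0$ be a vector measure of mass at most $1/\mu$ that annihilates $(G+K)u$ for every smooth $u$, and let $\int\langle s,d\lambda\rangle\le1$. Among any $\Pi$ disjoint closed intervals in $\{\rho\ge h\}$, one satisfies*

$$\langle\bar s_I,\lambda(I)\rangle\le C.$$

**Proof:** We shall choose $\Lambda$ to be a large fixed power of $L$, and then $1/\delta$ to be a large fixed power of $\Lambda$. Fix $r_0=\epsilon^C$ so that each $s_i$ changes by at most a factor of two over a time $2r_0$. Add Lebesgue measure to each component of $\lambda$; then $\int\langle s,d\lambda\rangle\le C$.

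*Step 1: classes of times.* Lemma 2.1(b) gives equations $\gamma s=f$ for the primal relations. Lemma 2.1(c) gives equations $\gamma\lambda=f$, in the sense of distributions, for the *dual relations*

$$\gamma\lambda=\sum_j(M^\beta_{ji})^*\lambda_j,\qquad i\in\beta.$$

Write any of these finitely many equations as $\gamma y=f$. Where $\rho\ge h$, the function $f$ is holomorphic and bounded by $\epsilon^{-C}$ on discs of radius $c\rho$.

Cutting $y$ at time $t$ leaves a distribution supported at $t$:

$$\gamma(1_{[t,\infty)}y)=1_{[t,\infty)}f+\sum_{l\le d}Q_l(t)\,\partial^l\Delta_t,\tag{8}$$

where $\Delta_t$ is the unit mass at $t$. Testing against $(\tau-t)^l\zeta((\tau-t)/R)$ gives, for $W=[t,t+R)$ and $R\le c\rho(t)$,

$$|Q_l(t)|\le CR^{l+1}\big([\gamma,\bar y_W]_W+\sup_W|f|\big).\tag{9}$$

In particular $|Q_l|\le\epsilon^{-C}$.

Call two numbers $x,x'$ *close* if $|x-x'|\le\delta|x|+\xi$, where $\xi$ is a sufficiently high fixed power of $\epsilon$. The range $[-\epsilon^{-C},\epsilon^{-C}]$ splits into $CL/\delta$ intervals of mutually close numbers, which we call *levels*.

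Cover $\{\rho\ge h\}$ by $CL/\delta$ intervals of length at most $\delta\rho$. On each, $f$ differs negligibly from a polynomial of degree $n$, which has at most $n$ monotone pieces. We can therefore subdivide into $(L/\delta)^C$ *segments*, on each of which the values of every $f$ are mutually close. If $W$ lies in a segment, testing $\gamma y=f$ against a nonnegative bump gives

$$\sup_W|f|\le C\big([\gamma,\bar y_W]_W+\xi\big).\tag{10}$$

For $|W|\ge r_0/3$ we have $|W|^{d+1}[\gamma,\bar y_W]_W\ge\epsilon^C$. The terms in $\xi$ can thus be absorbed in all estimates below.

The *class* of $t$ records its segment, the levels of all $Q_l(t)$, and the integers $\lfloor\log_2s_i(t)\rfloor$. There are at most $(L/\delta)^C$ classes. Take $\Pi$ larger than this number. Two of the given intervals then have left endpoints $t_0<t_0+\ell$ in the same class. It suffices to prove the inequality for every $I\subset[t_0,t_0+\ell)$. This is immediate if $\ell<r_0$, so assume $\ell\ge r_0$.

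*Step 2: periodic extension.* Let $s^\#,\lambda^\#$ be the $\ell$-periodic extensions from $[t_0,t_0+\ell)$. Put $\ell_1=\delta^{-1/2}\ell$, so that $\ell_1\le\delta^{1/2}\rho(t_0)$. Let $\gamma^0$ consist of the leading terms of $\gamma$ frozen at $t_0$. We claim that

$$\|\gamma^0y^\#-f(t_0)\|_{-d,W}+\|\gamma y^\#-f(t_0)\|_{-d,W}\le\Lambda^C\delta^{1/2}[\gamma,\bar y^\#_{3W}]_W\tag{11}$$

whenever $r_0\le|W|\le24\Lambda\ell$ and $W$ lies within $3\ell_1$ of $t_0$.

Subtract (8) at $t_0+\ell$ from (8) at $t_0$, replace $\gamma$ by $\gamma^0$, and sum the translates by multiples of $\ell$. Put $R_1=\min(|W|,\ell)$. There are three errors.

- The replacement of $\gamma$ is bounded by (F1).
- The difference $f-f(t_0)$ is bounded by closeness and (10), applied to a subinterval of $W$ of length $R_1/3$ that lies in one period.
- At each of the at most $C\Lambda$ joins in $W$, there are terms with coefficients $Q_l(t_0)-Q_l(t_0+\ell)$. These are bounded by closeness and (9), (10) with $R=R_1$.

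Passing from length $R_1$ to $|W|$ costs at most $\Lambda^C$. Thus each error is at most $\Lambda^C\delta[\gamma,\bar y^\#_{3W}]_W$. This bounds the first term of (11). The second follows from (F1).

*Step 3: comparison of scales.* Define

$$Y(r)=\int_{[t_0,t_0+\ell)}\langle\varphi_r*s^\#,d\lambda\rangle,\qquad Y^*=\sup_{r>0}Y(r)<\infty .$$

Fix $r_0\le r\le8\ell$, and put

$$\chi(t)=\zeta((t-t_0)/\ell_1),\qquad\psi=\varphi_{2r}-\varphi_r,\qquad v=\chi\,(\psi*s^\#).$$

Cover $|t-t_0|\le2\ell_1$ by cells of length $R=\Lambda r$, with weights $w(J)=\bar s^\#_{9J}$.

Since $\int\psi=0$, the first bound in (3) holds with $\eta=C/\Lambda$. The third holds with $\Xi=\Lambda^C$. For the second, note that

$$\gamma^0(\psi*s^\#)=\psi*\big(\gamma^0s^\#-f(t_0)\big).$$

Use (11) for this term, (F1) for $\gamma-\gamma^0$, and $R/\ell_1\le8\Lambda\delta^{1/2}$ for derivatives of $\chi$. We obtain $\|\gamma v\|_{d,J^+}\le\Lambda^C\delta^{1/2}[\gamma,w(J)]_J$, which suffices by the choice of $\delta$.

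Apply Lemma 4.1 and integrate the decomposition against $\lambda^\#$. The term $\sigma$ is bounded by (4). For the other terms, move $M^{\beta_J}$ onto $\lambda^\#$ and use (11) for the dual relations, together with (4) and $\int g_J=0$. Thus

$$\Big|\int\langle v,d\lambda^\#\rangle\Big|\lesssim\frac1\Lambda\sum_J\langle w^*(J),\lambda^\#(9J)\rangle\le\frac C\Lambda\,\frac{\ell_1}\ell\,Y^* .$$

The last step uses $w^*(J)\le C\varphi_{CR}*s^\#$ on $9J$.

On the other hand, $\sum_j\chi(t+j\ell)=\ell^{-1}\int\chi+O(1)$. By periodicity,

$$\int\langle v,d\lambda^\#\rangle=\frac{\int\chi}{\ell}\big(Y(2r)-Y(r)\big)+O(Y^*).$$

Consequently

$$|Y(2r)-Y(r)|\le L^C\Lambda^{-1}Y^*,\tag{12}$$

with $C$ independent of the choice of $\Lambda$.

*Step 4: summation.* The vectors $s(t_0)$ and $s(t_0+\ell)$ agree within a factor of two, so $Y(r)\le C$ for $r\le r_0$. Also $Y(r)\le CY(r')$ when $2r\le r'\le4r$, and all values of $Y$ with $r\ge2\ell$ are comparable. Summing (12) over at most $CL$ scales gives

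$$Y^*\le C+L^C\Lambda^{-1}Y^*.$$

Choose $\Lambda$ so that the last coefficient is at most $\frac12$. Then $Y^*\le C$, and $\langle\bar s_I,\lambda(I)\rangle\le4Y(2|I|)\le C$. ∎

Let $\mathcal A_0$ denote convolution with $\varphi_{h^3}$, after even reflection at $0$ and $1$.

**Proposition 4.1** *Among any $\Pi$ disjoint closed intervals of length at least $h$ in $\{\rho\ge h\}$, one satisfies $H_\mu(I)\le C\Pi^2$.*

**Proof:** For each interval $I$, choose an index $i$ attaining $H_\mu(I)$, and a control in $X_\mu$ whose $i$th slack has mean at least $S_i(I)/2$ on $I$.

The number $T_i(I)$ is the supremum of $\tau$ subject to $s(u)\ge\tau1_Ie_i$. This problem is strictly feasible in $L_\infty$. Lagrange duality gives a positive functional $\lambda$ on $L_\infty^m$ with

$$\tau+\lambda\big(s(u)-\tau1_Ie_i\big)\le T_i(I)\qquad\text{for all }u\in L_\infty^k,\ \tau\in\mathbf R .$$

Hence $\lambda(1_Ie_i)=1$, and $\lambda(s(u))$ is a constant no larger than $T_i(I)$. Divide by $T_i(I)$ and restrict to continuous functions. We get a measure that annihilates $(G+K)u$ for smooth $u$, and pairs with each continuous slack to give at most one. It satisfies $\lambda_i(I)\ge1/T_i(I)$, since $I$ is closed. Its mass is at most $1/\mu$, since $s(u^*)\ge\mu\mathbf 1$.

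Let $\lambda$ be the average of these $\Pi$ measures and $u$ the average of the controls. Let $s$ be the slack of $\mathcal A_0(u+u^*)/2$. By Lemma 2.2(a), this pair meets the hypotheses of Lemma 4.2, and $\langle\bar s_I,\lambda(I)\rangle\ge H_\mu(I)/(8\Pi^2)$ for each interval. The result follows. ∎

We turn to approximation. Call a mesh $\mathcal T=\mathcal T(\mathcal M)$ with $\mathcal M\supset\mathcal M_0$ *admissible for $\mu$* if

$$|\mathcal T|\le\Theta,\qquad H_\mu(3J)\le\Theta^2\quad\text{for all }J\in\mathcal T.$$

The dyadic intervals of length $h$ within $20h$ of $Z$ form one *zone* around each point of $Z$. Let $\mathcal A_Z$ replace a function by its mean on each zone, and leave it unchanged elsewhere. If an interval $I$ is a union of dyadic intervals of length $h$, then $\mathcal A_Z$ lowers the mean and the infimum on $I$ of a nonnegative function by at most a constant factor.

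**Proposition 4.2** *There is a constant $a_3$, depending on $a_1$, with the following property. Let $\mathcal T$ be admissible for $\mu$, let $u\in X_\mu$, and let $\vartheta\in[h,L^{-a_3}]$ be a power of two. Then some $\tilde u\in X_\mu$, with slack $\tilde s$, satisfies on each cell $J$:*

*(a) $\tilde s(t)\ge c\mu\mathbf 1+c\,\overline{\mathcal A_Zs(u)}_{W(t)}$, where $W(t)=\{\tau\in[0,1]:|\tau-t|\le\vartheta|J|/8\}$;*

*(b) $\sup_J\tilde s_i\le C\Theta^3\vartheta^{-1}\inf_J\tilde s_i$ for all $i$;*

*(c) $\tilde u$ is $\vartheta|J|$-smooth.*

*The constants in (a)–(c) do not depend on $\Theta$ or $\vartheta$.*

**Proof:** *Step 1: a margin.* For each cell $J$ and index $i$, choose a control attaining at least half of $T_i(3J)$. Let $u^\circ$ be their average. Put

$$u_0=\mathcal A_0\mathcal A_Z(u+u^\circ+u^*)/3,\qquad s=s(u_0).$$

Lemma 2.2(a) and admissibility give

$$s\ge\tfrac13\mathcal A_0\mathcal A_Zs(u)+\tfrac\mu4\mathbf 1,\qquad (\bar s_i)_{3J}\le C\Theta^3\inf_{3J}s_i.\tag{13}$$

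Derivatives of $s$ of fixed order are at most $\epsilon^{-C}$. On each component of $\{\rho\le19h\}$ the control $u_0$ is constant. There $s$ has a bounded holomorphic extension and varies by a factor $1+O(\epsilon)$.

*Step 2: one width.* Take a partition of unity $\theta_J$ subordinate to the $J^+$. Take also a cutoff $\chi$ at scale $h$, zero where $\rho\le4h$ and one where $\rho\ge8h$. Define

$$s_\vartheta=(1-\chi)s+\chi\sum_J\theta_J\,(\varphi_{\vartheta|J|}*s).$$

On $J$ this function is $\vartheta|J|$-smooth. For $\vartheta\le\frac12$ it dominates a constant times the mean of $s$ within distance $\vartheta|J|/4$, and componentwise

$$\inf_{3J}s\le s_\vartheta\le C\vartheta^{-1}\bar s_{3J}.\tag{14}$$

The coefficients vary in time, so $s_\vartheta$ need not be a slack. We correct it by applying Lemma 4.1 to $v=s-s_\vartheta$.

Let $\Lambda\ge64$ be a power of two, of the size of a large fixed power of $L$. Divide each $J$ into small cells $I$ of length $\Lambda\vartheta|J|$, keep those meeting $\{\rho\ge2h\}$, and put $w(I)=\bar s_{3I}$. The first bound in (3) holds with $\eta=C/\Lambda$, and the third with $\Xi=\epsilon^{-C}$.

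For the second, write $\gamma s=f$. On $3I$ the function $f$ differs negligibly from a polynomial of degree $n$. By (F2),

$$\|f\|_{d+1,3I}\lesssim[\gamma,w(I)]_I .$$

Frozen leading terms commute with convolution. By (F1), the remaining coefficients carry a factor $C|I|/|J|=C\Lambda\vartheta$, and so do the derivatives of the cutoffs. Where $\chi$ varies, $s$ itself has $\|s_i\|_{2d,I^+}\le Cw_i(I)$. Hence

$$\Big\|\gamma v-\chi\sum_J\theta_J\big(f-\varphi_{\vartheta|J|}*f\big)\Big\|_{d,I^+}\le\Lambda^C\vartheta\,[\gamma,w(I)]_I .$$

The subtracted term has norm at most $C\Lambda^{-1}\|f\|_{d+1,3I}$. So (3) holds with $\eta=L^C/\Lambda$, provided that $\vartheta\le\vartheta_*$, where $\vartheta_*$ is a sufficiently small fixed power of $1/\Lambda$. Moreover $\gamma v=f-\gamma s_\vartheta$ is $\vartheta|J|$-smooth.

With the decomposition of Lemma 4.1, put $u_\vartheta=u_0-\sum_IU^{\beta_I}g_I$. By Lemma 2.1(c),

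$$s(u_\vartheta)=s_\vartheta+\sigma-\sum_IKU^{\beta_I}g_I .$$

The last sum is negligible. Indeed, integration by parts pairs $g_I$ with a function holomorphic on a disc of radius $10|I|$, and the moments of $g_I$ vanish up to order $n$. Also $w^*(I)\le Cs_{64\Lambda\vartheta}$ on $I$. For $\Lambda$ large enough, (4) therefore gives

$$|s(u_\vartheta)-s_\vartheta|\le\tfrac14\Lambda^{-1/2}s_{64\Lambda\vartheta}.\tag{15}$$

By Assumption 2.2, $u_\vartheta$ consists of the first $k$ components of $s_\vartheta+\sigma-b-\mu\mathbf 1$. It is thus $\vartheta|J|$-smooth.

*Step 3: absorbing the errors.* Let $\vartheta_j=(64\Lambda)^j\vartheta$, and let $e$ be the last index with $\vartheta_e\le\vartheta_*$. Put

$$\tilde u=\sum_{j=0}^e\alpha_ju_{\vartheta_j},\qquad\alpha_j=\alpha_0\Lambda^{-j/2},\qquad\sum_{j=0}^e\alpha_j=1 .$$

Then $\alpha_0\ge\frac12$. In (15), the error at each width is absorbed by the main term at the next width. Only the last error remains, so

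$$\tilde s\ge\tfrac12s_\vartheta-\Lambda^{-e/2}s_{\vartheta_{e+1}} .$$

By (13) and (14), $s_{\vartheta_{e+1}}\le C\Theta^3\vartheta_*^{-1}s_\vartheta$. Since $\Lambda^{2e+2}\ge\vartheta_*/\vartheta$, a large $a_3$ ensures that $\tilde s\ge s_\vartheta/4$. With (13), this gives (a). Statement (b) follows from (13)–(15), and (c) holds for every $u_{\vartheta_j}$. ∎

We can now prove the main result, without supposing that (P) is feasible.

**Theorem 4.1** *Under Assumptions 2.1–2.3, Algorithm (P) stops after $(\log1/\epsilon)^C$ bit operations. It either returns an $\epsilon$-feasible control or correctly reports that (P) is infeasible. The control is piecewise polynomial, with $(\log1/\epsilon)^C$ pieces of degree $O(\log^21/\epsilon)$. The constant $C$ is uniform over all $b,K$ with the bounds of Assumption 2.1.*

**Proof:** There are at most $L+1$ passes. Each solves at most $L^C$ linear programs of bit size $L^C$. Any returned control is $\epsilon$-feasible by (2).

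It remains to show that the algorithm does not report infeasibility when (P) is feasible. We prove by induction that the mesh is admissible. For $\mu=1$ this follows from Lemma 2.2(b). Suppose that it is admissible for $\mu$.

Take any $u\in X_\mu$ and apply Proposition 4.2 with $\vartheta=\kappa$. On each piece, replace $\tilde u$ by its Taylor polynomial of degree $n$. By (c), the error is at most $\epsilon^{-C}(L^C\kappa)^{n+1}(n+1)!$, which is negligible for large $a_2$. The coefficients are at most $\epsilon^{-C}\le2^n$. By (a) and (b), the resulting control satisfies (1), and $\hat s\ge\tilde s/2$. In particular $R(\mathcal T,\mu)$ is nonempty.

Let $J'$ be a test interval. The windows in (a) are shorter than $J'$ throughout $3J'$. So the mean and the infimum of $\hat s_i$ on $3J'$ are at least constant multiples of those of $s_i(u)$. Together with (2), this gives

$$cS_i(3J')\le\hat S_i\le S_i(3J'),\qquad cT_i(3J')\le\hat T_i\le2T_i(3J').\tag{16}$$

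Every test interval put into $\mathcal M$ therefore has $H_\mu(3J')\ge c\Theta$. For large $a_1$ this exceeds the bound in Proposition 4.1. The triples of dyadic intervals of one length fall into four disjoint families, so at most $4\Pi$ intervals of each length are selected. The new mesh has at most $CL^2\Pi\le\Theta$ cells.

Now let $J'$ be a cell of the new mesh. There are three cases.

- If $|J'|=h$, then $H_\mu(3J')\le2$ by Lemma 2.2(b).
- If $J'$ was a test interval, it was not selected, and $H_\mu(3J')\le C\Theta$ by (16).
- Otherwise $|J'|<\kappa|J|$ for some old cell $J$ meeting $3J'$. Apply Proposition 4.2 with $\vartheta=2^7|J'|/|J|$, which lies in $[h,2^7\kappa]$. For $t\in3J'$, the window $W(t)$ contains $3J'$ and has comparable length. Then (a) gives $H_\mu(3J')\le C$.

Halving $\mu$ at most doubles these ratios, so they remain below $\Theta^2$. The new mesh is admissible for $\mu/2$. ∎

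**Corollary 4.1** *Let Assumptions 2.1–2.3 hold, and let (P) be feasible with optimal cost $z^*$. An $\epsilon$-feasible control of cost at most $z^*+\epsilon$ can be computed in $(\log1/\epsilon)^C$ bit operations. If some control satisfies all constraints with a known margin $\sigma_0\in(0,1]$, an exactly feasible control of cost at most $z^*+\epsilon$ can be computed in $(\log\frac1{\sigma_0\epsilon})^C$ bit operations.*

**Proof:** Append the constraint $z-\int\langle c,u\rangle\ge0$. This adds a row to $K$ and a zero row to $G$, so the assumptions are preserved. Bisect on $z\in[-C,C]$, raising the lower end when the algorithm reports infeasibility and lowering the upper end otherwise. The lower end never exceeds $z^*$. After $O(L)$ steps we have an $\epsilon$-feasible control of cost at most $z^*+2\epsilon$.

For the second claim, replace $b$ by $b-\sigma_0\epsilon\mathbf 1$. By convexity this raises the optimal cost by at most $C\epsilon$. Solve the new problem to accuracy $\sigma_0\epsilon$. In both cases, rescale $\epsilon$ by a constant. ∎

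## 5 Examples

Assumption 2.3 is immediate if $G=D(t)$, and also for state space systems with constant matrices. We now check it for the time-varying example of Lim and Moore, with a bound on the highest derivative:

$$(CLP)\quad\begin{cases}\int_0^1\langle c(t),x(t)\rangle\,dt\to\min\\ B(t)x(t)+\int_0^1K(t,\tau)x(\tau)\,d\tau\le b(t),\qquad x(t)\ge0\\ |x_j^{(r)}(t)|\le1\ \text{ for all }j,\qquad x(0),\dots,x^{(r-1)}(0)\ \text{given}.\end{cases}$$

Their example has $r=2$.

**Proposition 5.1** *For every $r\ge0$ and every analytic matrix $B(t)$, problem (CLP) satisfies Assumptions 2.2 and 2.3. Thus Corollary 4.1 applies whenever it is feasible and its data meet Assumption 2.1.*

**Proof:** Put $u=x^{(r)}$. Repeated integration has a separable kernel, so the problem has the form (P). We have $G=\tilde G\partial^{-r}$, where each row of $\tilde G$ is either $\pm\partial^re_j$ or a row of functions. The matrices $G$ and $\tilde G$ have the same tableaux.

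After permuting rows and columns, any basis of $\tilde G$ is block triangular. Its diagonal blocks are $\operatorname{diag}(\pm\partial^r)$ and a matrix of functions whose determinant does not vanish identically. Its inverse is built from meromorphic functions and $\partial^{-1}$, and so has entries in $\mathcal F_0$. ∎

No rank condition on $B(t)$ is needed here. In contrast, a single irregular singular point can make the problem hard.

**Theorem 5.1** *There are fixed polynomial $D,E,F,K$, with $k=4$, that satisfy Assumptions 2.1 and 2.2 and have the following properties.*

*(a) For one feasible right hand side $b$, every $\epsilon$-feasible piecewise polynomial control has at least $c\epsilon^{-1/7}$ coefficients.*

*(b) Given $\epsilon$ in binary and a polynomial $b$ of degree at most six with bounded rational coefficients, it is NP-hard to distinguish systems with no $\epsilon$-feasible control from feasible systems.*

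**Proof:** Let $u=(\dot y_1,\dot y_3)\in\mathbf C^2=\mathbf R^4$, with $y_j(0)=0$ and each real component of $u$ in $[-1,1]$. For $j=1,3$ impose

$$t^4\dot y_j=(4t^3-2\pi\mathrm i\,j\,t^{3-j})\,y_j,\qquad y_j(1)=\alpha_je^{-2\pi\mathrm i\theta_j},$$

writing each real equation as two inequalities. Impose also $\operatorname{Re}(y_1+y_3)\le b_0(t)$. The parameters $\alpha_j,\theta_j,b_0$ enter only through $b$.

For $0\le\alpha_j\le\frac1{30}$ the equations have the unique solution

$$y_j=\alpha_jt^4\exp\big(2\pi\mathrm i(t^{-j}-\theta_j)\big),$$

and it respects the control bounds. By variation of constants from $t=1$, any $\epsilon$-feasible trajectory differs from it by at most $C\epsilon t^{-3}$.

For (a), take $\alpha_1=\frac1{30}$, $\alpha_3=0$ and $b_0=1$. Then $\operatorname{Re}y_1$ changes sign at least $c\epsilon^{-1/7}$ times on $t\ge C\epsilon^{1/7}$. So does its derivative, which is a component of the control.

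For (b), we use the theorem of Manders and Adleman [11]: given positive integers $a,\nu,X$, it is NP-complete to decide whether $x^2\equiv a\pmod\nu$ for some integer $1\le x\le X$. We may assume that $X\le\nu$ and that $\nu$ is large. Put

$$N=\nu^{10},\qquad\tau_0=\Big(\tfrac13\big\lceil3(N+\tfrac1{3\nu})^2\big\rceil\Big)^{1/2},\qquad\theta_1=\tau_0,\qquad\theta_3=\tau_0^3+\frac a\nu .$$

Then $3\tau_0^2$ is an integer and $3\tau_0=3N+1/\nu+O(1/N)$. Write $1/t=\tau_0+x+\xi$ with $x$ an integer and $|\xi|\le\frac12$. For $1\le x\le X$, modulo one,

$$t^{-1}-\theta_1\equiv\xi,\qquad t^{-3}-\theta_3\equiv\frac{x^2-a}\nu+O\Big(\frac{\nu^2}N+N^2|\xi|\Big).\tag{17}$$

Let $t_1=1/(\tau_0+X+\frac12)$ and $t_2=1/(\tau_0+\frac12)$. Set

$$\psi(t)=\frac{(t-t_1)(t_2-t)}{(t_2-t_1)^2},\qquad\alpha_1=\tfrac1{30},\qquad\alpha_3=N^{-6},\qquad b_0=t^4\big(\alpha_1+\alpha_3-\alpha_3\nu^{-2}\psi\big).$$

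The coefficients of $b_0$ are bounded, since $t_2-t_1\ge cN^{-2}$. Along the exact solution, the slack of the last constraint is $t^4$ times

$$\alpha_1(1-\cos2\pi\xi)+\alpha_3\big(1-\cos2\pi(t^{-3}-\theta_3)\big)-\alpha_3\nu^{-2}\psi(t).\tag{18}$$

If (18) is negative, then $t_1<t<t_2$, so $1\le x\le X$, and also $|\xi|\le2N^{-3}$. If moreover $x^2\not\equiv a$, then (17) makes the second term at least $2\alpha_3\nu^{-2}$. This is impossible, because $\psi\le\frac14$. So the system is feasible when the congruence has no solution in the given range.

If $x$ is a solution, take $\xi=0$. Then $\psi(t)\ge c/\nu$, and (18) is at most $-N^{-7}$. An $\epsilon$-feasible trajectory changes (18) by at most $C\epsilon N^7$. Hence there is none when $\epsilon=N^{-15}$.

Finally, round the coefficients of $b$ to within $\epsilon/100$, add $\epsilon/4$ to each component, and halve $\epsilon$. This preserves both alternatives and gives a rational instance in polynomial time. ∎
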